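# A SHARP ACCURACY THRESHOLD AND THE EXACT RANDOMIZED COMPLEXITY EXPONENT FOR NEARLY CONSISTENT FAMILIES OF VARIATIONAL INCLUSIONS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_1,\dots,T_N$, $N\ge2$, be nonexpansive mappings of a real Hilbert space, such as forward–backward mappings of variational inclusions or resolvents of equilibrium problems. Instead of a common fixed point, we assume only a point of norm at most $R$ at which all residuals are at most $\delta>0$. We determine the cost of making all residuals at most $\varepsilon$. For $\varepsilon>\varepsilon_*=\sqrt{\delta^2+2\delta R}$, a number of evaluations independent of the dimension suffices. For fixed $\delta<\varepsilon<\varepsilon_*$ and $\log N=o(d)$, the worst-case randomized complexity in $\mathbb R^d$ is $\theta^{-d+o(d)}$, with an explicit $\theta\in(0,1)$. This exponent is attained by a viscosity iteration with a constant coefficient, restarted from random anchors. The threshold $\varepsilon_*$ is the same for the gradients of two smooth convex functions. Below it, the problem is NP-hard for two mappings given by polynomial-time programs.

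**Key words.** Variational inclusion, Equilibrium problem, Nonexpansive mapping, $W$-mapping, Inconsistent problem, Oracle complexity.

**AMS Subject Classifications:** 47H05; 47H09; 47J25; 68Q17.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Consider the finite family of variational inclusions
$$0\in A_ix+M_ix,\qquad i=1,\dots,N,\tag{1.1}$$
in which $A_i:H\to H$ is $\alpha_i$-inverse-strongly monotone and $M_i$ is maximal monotone. For $0<\lambda_i\le2\alpha_i$, the mapping
$$T_i=(I+\lambda_iM_i)^{-1}(I-\lambda_iA_i)\tag{1.2}$$
is nonexpansive, and its fixed points are the solutions of the $i$-th inclusion. Every nonexpansive $T:H\to H$ has this form, with $M=0$, $A=I-T$ and $\lambda=1$. This includes the resolvents of monotone equilibrium problems [6].

Following [1, 4], Dong and He [9] merged the mappings (1.2) into the $W$-mapping
$$U_0=I,\qquad U_k=t_kT_kU_{k-1}+(1-t_k)I,\qquad W=U_N,\tag{1.3}$$
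and studied a viscosity iteration built on it. Their method rests on [9, Lemma 2.11]: if (1.1) has a solution, then every fixed point of $W$ is one.

An arbitrarily small error in the data can destroy all common solutions. What remains is a point that nearly solves every problem. To measure this, put
$$\operatorname{res}_\infty(x)=\max_i\|x-T_ix\|,\qquad \operatorname{res}_2(x)=\Big(\frac1N\sum_{i=1}^N\|x-T_ix\|^2\Big)^{1/2}.$$
Let $R,\delta>0$ and $\nu\in\{2,\infty\}$. We call the family *$(R,\delta)$-consistent* for $\operatorname{res}_\nu$ if some $z$ satisfies $\|z\|\le R$ and $\operatorname{res}_\nu(z)\le\delta$. For such a family and $\varepsilon>\delta$, our problem is
$$\text{find }x\in H\text{ with }\operatorname{res}_\nu(x)\le\varepsilon.\tag{1.4}$$

When the $T_i$ are metric projections, the residuals are convex and (1.4) is a convex problem; see Combettes [5] for the least-squares case. In general the residuals are not convex. Combettes and Woodstock [7] therefore relax an inconsistent system of firmly nonexpansive equations to a variational inequality for the averaged operator. Sipoș [18, Lemma 3.7] showed that, when an exact common fixed point exists, a small residual of the average controls the individual residuals with the loss of a square root. Rates for consistent families under error bounds are given in [14]. Optimal complexity bounds are known for one mapping [15] and for a sum of monotone operators [19]. To our knowledge, it has not been determined which accuracies in (1.4) can be reached efficiently.

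In this paper we answer that question and find the exponential cost of the remaining accuracies. Define
$$\varepsilon_*=\sqrt{\delta^2+2\delta R}$$
and, for $0\le\theta\le1$, define $E(\theta)>0$ by
$$E(\theta)^2=\max_{0\le b\le\min\{\delta,R\}}\Big\{\delta^2+2\theta^2b(R-b)+2\theta\sqrt{b(2R-b)(\delta^2-b^2)}\Big\}.\tag{1.5}$$
The function $E$ increases from $\delta$ to $\varepsilon_*$. Let $Q_\nu(d,N)$ be the number of evaluations that the best randomized algorithm needs for (1.4) in $\mathbb R^d$. If $\varepsilon>\varepsilon_*$, this number is bounded independently of $d$ (Theorem 3.1). Our main result, Theorem 3.2, gives
$$\lim_{d\to\infty}Q_\nu(d,N)^{1/d}=\frac1\theta,\qquad\text{where }E(\theta)=\varepsilon,\tag{1.6}$$
for fixed $\delta<\varepsilon\le\varepsilon_*$, provided that $N\ge2$ and $\log N=o(d)$. As $\delta/\varepsilon\to0$, the base $1/\theta$ is asymptotic to $\sqrt{2\delta R}/\varepsilon$.

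For $\operatorname{res}_\infty$, Theorem 3.3 shows that convex minimization problems are no easier. Two of them give the same threshold, and a fixed finite number of them give the same exponent. Theorem 3.4 proves NP-hardness below the threshold. Fixed points of $W$ lose a square root of $\delta$ (Remark 3.5), and these results show that no method with dimension-free cost can avoid that loss.

Several tools are borrowed. Anchored fixed points go back to Browder [3]. We use random coverings as in Rogers [17] and Maurey's sampling argument [16]. Hiding a random cone in a radial instance is a device used for approximately convex optimization by Li and Risteski [13]. The use of list decoding to pass from query bounds to computational hardness is taken from Dobzinski and Vondrák [8].

## 2. Preliminaries

Write $G_i=I-T_i$. Nonexpansiveness of $T_i$ is equivalent to
$$\|G_ix-G_iy\|^2\le2\langle G_ix-G_iy,x-y\rangle,\qquad x,y\in H.\tag{2.1}$$
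In particular, both residuals are $2$-Lipschitz.

Let $\Delta$ be the probability simplex in $\mathbb R^N$, and put $G_p=\sum_ip_iG_i$ for $p\in\Delta$. For fixed $\lambda>0$, the resolvent $J_p=(I+\lambda G_p)^{-1}$ is nonexpansive. Since $s=J_p(s+\lambda G_ps)$ and $J_ps=J_q(s+\lambda(G_q-G_p)J_ps)$, we have
$$\|J_ps-s\|\le\lambda\|G_ps\|,\qquad \|J_qs'-J_ps\|\le\|s'-s\|+\lambda\|(G_q-G_p)J_ps\|.\tag{2.2}$$

**Lemma 2.1.** ([12]) A nonexpansive mapping from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.

**Lemma 2.2.** ([2, Theorem 5.6]) If $\zeta$ is a standard Gaussian vector and $f$ is a real $L$-Lipschitz function, then $\mathbb P(f(\zeta)>\mathbb Ef(\zeta)+\tau)\le e^{-\tau^2/(2L^2)}$ for $\tau>0$.

**Lemma 2.3.** ([11]) Let $q$ be prime, $k\ge1$ and $Z\subset\mathbb F_q^2$. The polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|Z|}$ points of $Z$ can be listed in time polynomial in $q$ and $k$.

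The next two lemmas are also standard. The first is a form of Gale's lemma [10].

**Lemma 2.4.** *Let $F:\Delta\to\mathbb R^N$ be continuous, with $\langle p,F(p)\rangle\le L$ for all $p$. Then some $p\in\Delta$ satisfies $F_i(p)\le L$ for every $i$.*

*Proof.* By Brouwer's theorem, the mapping $p\mapsto P_\Delta(p+F(p))$ has a fixed point $p$. There $\langle q-p,F(p)\rangle\le0$ for all $q\in\Delta$. Take $q$ to be a vertex. □

**Lemma 2.5.** *Let $n\ge2$ and $0<\theta<1$. A cap of angular radius $\arcsin\theta$ on the unit sphere of $\mathbb R^n$ has normalized measure between $\theta^{n-1}/(\pi n)$ and $\theta^{n-1}/2$.*

*Proof.* The substitution $\sin t=\theta v$ shows that the measure equals
$$\theta^{n-1}\int_0^1\frac{v^{n-2}\,dv}{\sqrt{1-\theta^2v^2}}\Big/\int_0^\pi\sin^{n-2}t\,dt.$$
The square root lies between $\sqrt{1-v^2}$ and $1$, which gives both bounds. □

**Definition 2.6.** An *algorithm with $Q$ evaluations* adaptively chooses at most $Q$ pairs $(i,x)$, receives the values $T_ix$, and returns a point. It knows $R,\delta,\varepsilon,d,N$ and may use any measurable randomized rules. Its queries and output may lie anywhere in $\mathbb R^d$. We denote by $Q_\nu(d,N)$ the least $Q$ for which some algorithm solves (1.4) with probability at least $1/2$ on every $(R,\delta)$-consistent family.

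For a unit vector $u\in\mathbb R^n$ and $0<c<1$, put
$$C_u(c)=\{x\in\mathbb R^n:\langle x,u\rangle>c\|x\|\}.$$

**Lemma 2.7.** *Let $\mathbb R^d=\mathbb R^n\times\mathbb R^{d-n}$ with $n\ge2$, and let $0<\theta<1$ and $c=\sqrt{1-\theta^2}$. Suppose that a reference family has $\operatorname{res}_\nu>\varepsilon$ everywhere. Suppose that, for each unit $u\in\mathbb R^n$, a second family gives the same answers at all $(x,y)$ with $x\notin C_u(c)$. An algorithm that solves (1.4) with probability at least $1/2$ on each of the second families needs at least $\theta^{1-n}-1$ evaluations.*

*Proof.* Fix the random choices and run the algorithm on the reference family. The queries and the output form at most $Q+1$ points, which do not depend on $u$. If none has its first component in $C_u(c)$, then the run on the family indexed by $u$ is identical, and it fails.

For uniformly random $u$, Lemma 2.5 bounds the probability of the opposite event by $(Q+1)\theta^{n-1}/2$. Averaging over the random choices gives $1/2\le(Q+1)\theta^{n-1}/2$. □

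For $0<b<\min\{\delta,R\}$ and $0<\theta\le1$ we use the notation
$$c=\sqrt{1-\theta^2},\quad \sigma=\sqrt{\delta^2-b^2},\quad D=\sqrt{b(2R-b)},\quad g_0=bc,\quad h_0=\sigma+\theta D.\tag{2.3}$$
The expression maximized in (1.5) equals $g_0^2+h_0^2$.

**Lemma 2.8.** *The function $E$ is continuous and strictly increasing, with $E(0)=\delta$ and $E(1)=\varepsilon_*$. For $\theta=1$, the maximum in (1.5) is attained at $b=\delta R/(R+\delta)$. For $0<\theta\le1$, every maximizer satisfies $0<b<\min\{\delta,R\}$ and*
$$(R-b)h_0-\theta Db=\frac{bD^2}{\sigma}>0,\qquad h_0>b.\tag{2.4}$$

*Proof.* The derivative in $b$ of the expression in (1.5) is
$$2\theta\Big(\theta(R-2b)+\frac{\sigma(R-b)}D-\frac{bD}\sigma\Big).$$
It is positive near $0$ and negative near $\min\{\delta,R\}$. So every maximizer is interior, and the derivative vanishes there. This is the identity in (2.4). It implies $\sigma h_0(R-b)>b^2(2R-b)$, whence $h_0^2\ge\sigma h_0>b^2$.

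Continuity of $E$ is clear. Strict monotonicity follows because the expression increases strictly in $\theta$ at every interior $b$. For $\theta=1$ it equals $(\sigma+D)^2$, and
$$R^2+(\sigma+D)^2=\|(b,\sigma)+(R-b,D)\|^2\le(\delta+R)^2,$$
with equality at $b=\delta R/(R+\delta)$. □

For $\delta<R$, formula (1.5) also gives
$$\delta^2+2\theta^2\delta(R-\delta)\le E(\theta)^2\le\big(\delta+\theta\sqrt{2\delta R}\big)^2.$$
This proves the asymptotic formula after (1.6), since $\delta/\varepsilon\to0$ and $\varepsilon\le\varepsilon_*$ force $\delta/R\to0$.

The next two lemmas give the two sides of the main theorem.

**Lemma 2.9.** *Let $0<\theta\le1$ and let $b$ be a maximizer in (1.5). Put*
$$\lambda=\frac{R-b}b,\qquad w=\frac{\theta D}{h_0},\qquad m=\lambda-w,\qquad K=w(1+2\lambda-w).$$
*Then $m,K>0$. Suppose that $p\in\Delta$, $\|z\|\le R$ and $\sum_ip_i\|G_iz\|^2\le\delta^2$. Set*
$$\xi_p=z+mG_pz,\qquad \rho_p=R+m\|G_pz\|.$$
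*Then $\|\xi_p\|\le\rho_p$ and $R\le\rho_p\le R+m\delta$. For every $s\in H$,*
$$\sum_ip_i\|G_iJ_ps\|^2\le E(\theta)^2+\frac{\|s-\xi_p\|^2-\theta^2\rho_p^2}K.\tag{2.5}$$

*Proof.* We have $0<w<1$. By (2.4), $m=D^2/(\sigma h_0)>0$. Also $K=w(R+mb)/b>0$. The bounds on $\xi_p$ and $\rho_p$ follow at once.

Put $x=J_ps$, $a_i=G_iz$ and $e_i=G_ix-a_i$. Let $\bar a$ and $\bar e$ be their means with weights $p_i$. Put $\beta=\|\bar a\|$ and $\tau^2=\sum_ip_i\|e_i-\bar e\|^2$.

From $x=s-\lambda(\bar a+\bar e)$ we get $x-z=s-\xi_p-w\bar a-\lambda\bar e$. Averaging (2.1) therefore gives
$$\tau^2+\|\bar e\|^2\le2\langle\bar e,s-\xi_p\rangle-2w\langle\bar e,\bar a\rangle-2\lambda\|\bar e\|^2.$$
Hence
$$2\langle\bar e,\bar a\rangle+\|\bar e\|^2+\frac{\tau^2}w\le\frac{2\langle\bar e,s-\xi_p\rangle-(1+2\lambda-w)\|\bar e\|^2}w\le\frac{\|s-\xi_p\|^2}K.$$
Since $\sum_ip_i\|a_i-\bar a\|^2\le\delta^2-\beta^2$, it follows that
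$$\begin{aligned}\sum_ip_i\|G_ix\|^2&\le\delta^2+2\langle\bar e,\bar a\rangle+\|\bar e\|^2+2\tau\sqrt{\delta^2-\beta^2}+\tau^2\\&\le\delta^2+\frac{\|s-\xi_p\|^2}K+2\tau\sqrt{\delta^2-\beta^2}-\frac{1-w}w\tau^2\\&\le\delta^2+\frac{\|s-\xi_p\|^2}K+\frac w{1-w}(\delta^2-\beta^2).\end{aligned}$$

As $w/(1-w)=\theta D/\sigma$, it remains to prove that
$$\Gamma(\beta):=\delta^2+\frac{\theta D}\sigma(\delta^2-\beta^2)+\frac{\theta^2(R+m\beta)^2}K\le E(\theta)^2.$$
The derivative $\Gamma'$ is affine, $\Gamma'(0)>0$, and
$$\Gamma'(b)=2b\Big(\frac{\theta^2m}w-\frac{\theta D}\sigma\Big)=0.$$
So $\Gamma$ is largest at $b$. Using $b(R+mb)=D^2-wb^2$, we find
$$\Gamma(b)=\delta^2+\theta D\sigma+\theta Dh_0-\theta^2b^2=g_0^2+h_0^2=E(\theta)^2.\qquad\square$$

For fixed $b$ and $r,g\ge0$, define
$$\Lambda_c(r,g,h)=g^2-2rg+(h-\sigma)^2-D^2+2c\big(rb+g(R-b)\big).\tag{2.6}$$
This is nondecreasing in $c$. In the notation (2.3),
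$$\Lambda_c(r,g,h)=(g-g_0)^2-2(r-Rc)(g-g_0)+(h-\sigma)^2-(h_0-\sigma)^2.\tag{2.7}$$

**Lemma 2.10.** *Let $0<\theta<1$, let $b$ be a maximizer in (1.5), and write $E=E(\theta)$. For $r\ge0$ put*
$$\alpha(r)=\arctan\frac{\min\{r,g_0\}}{h_0},\qquad g(r)=E\sin\alpha(r),\qquad h(r)=E\cos\alpha(r).$$
*Then:*

(i) *the curve $r\mapsto(r-g(r),h(r))$ is $1$-Lipschitz, $0\le g(r)\le2r$, and $h(r)\ge h_0$;*

(ii) *$\Lambda_c(r,g(r),h(r))\le0$, with strict inequality for $r<g_0$.*

*Proof.* For $r\ge g_0$ we have $(g,h)=(g_0,h_0)$. There the curve has unit speed and $\Lambda_c=0$.

Let $r<g_0$. Since $h_0>b>g_0$, we have $E<2h_0$. Thus $0\le E\alpha'=E\cos^2\alpha/h_0\le2\cos\alpha$, and
$$(1-g')^2+(h')^2=1-E\alpha'(2\cos\alpha-E\alpha')\le1.$$
As $g(0)=0$, this yields $|r-g(r)|\le r$. Since $h$ is nonincreasing, (i) follows.

For (ii), the equality $g^2+h^2=g_0^2+h_0^2$ turns (2.7) into
$$\Lambda_c=2(g_0-g)(g_0+r-Rc)-2\sigma(h-h_0).$$
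Moreover,
$$h-h_0=(g_0-g)\tan\frac{\alpha(r)+\alpha(g_0)}2\ge(g_0-g)\frac r{h_0}.$$
Consequently
$$\Lambda_c\le2(g_0-g)\Big(\frac{\theta Dr}{h_0}-(R-b)c\Big),$$
which is negative by $r<bc$ and (2.4). □

## 3. Main results

We begin with the accuracies that can be reached in every Hilbert space.

**Theorem 3.1.** *Let $T_1,\dots,T_N:H\to H$ be nonexpansive and $(R,\delta)$-consistent for $\operatorname{res}_\nu$.*

(i) *If $\gamma=\varepsilon^2-\varepsilon_*^2>0$, a deterministic algorithm solves (1.4) with at most $N(1+4R^2\varepsilon^2/\gamma^2)$ evaluations.*

(ii) *If $\nu=2$, then from any starting point the sequence*
$$x_{n+1}=\frac R{R+\delta}\cdot\frac1N\sum_iT_ix_n$$
*converges strongly to a point $x$ with $\operatorname{res}_2(x)\le\varepsilon_*$.*

*Proof.* (i) Put $t=\gamma/(2\varepsilon^2)$ and $x_0=0$. While $\operatorname{res}_\nu(x_n)>\varepsilon$, set $x_{n+1}=x_n-tG_px_n$. Here $p$ is uniform if $\nu=2$, and is concentrated on an index of largest residual if $\nu=\infty$.

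Let $z$ be the point given by consistency, and suppose that $r_n=\|x_n-z\|\le R$. Minkowski's inequality gives $\sum_ip_i\|T_ix_n-z\|^2\le(r_n+\delta)^2$. By convexity of the squared norm,
$$\begin{aligned}r_{n+1}^2&\le\sum_ip_i\big[(1-t)r_n^2+t\|T_ix_n-z\|^2-t(1-t)\|G_ix_n\|^2\big]\\&\le r_n^2+t\big(\varepsilon_*^2-(1-t)\varepsilon^2\big)=r_n^2-\frac{\gamma^2}{4\varepsilon^2}.\end{aligned}$$
By induction, at most $4R^2\varepsilon^2/\gamma^2$ updates occur.

(ii) The iteration is a strict contraction. Its fixed point is $J_p0$, with $p$ uniform and $\lambda=R/\delta$. Apply Lemma 2.9 with $\theta=1$, $b=\delta R/(R+\delta)$ and $s=0$. □

**Theorem 3.2.** *Let $N\ge2$ and $\delta<\varepsilon\le\varepsilon_*$, and define $\theta\in(0,1]$ by $E(\theta)=\varepsilon$. There is a constant $C$, depending only on $R,\delta,\varepsilon$, with the following properties.*

(i) *For $d\ge4$ and $\nu\in\{2,\infty\}$, we have $Q_\nu(d,N)\ge\theta^{3-d}-1$.*

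(ii) *For $d\ge C$, we have $Q_2(d,N)\le CNd^4\theta^{-d}$, and a deterministic algorithm achieves this bound.*

(iii) *For $d\ge C\log N$, we have*
$$Q_\infty(d,N)\le\theta^{-d}\exp\big(Cd^{2/3}(\log N)^{1/3}\big).$$

*In particular, (1.6) holds for both residuals when $\log N=o(d)$.*

*Proof.* All constants below depend only on $R,\delta,\varepsilon$.

**Step 1.** Proof of (i).

We may assume $\theta<1$. Take $\theta'\in(\theta,1)$. In this step only, use (2.3) and Lemma 2.10 with $\theta'$ in place of $\theta$. Put $n=d-2$ and $\psi(r)=r-g(r)$. Define $\Phi:\mathbb R^n\to\mathbb R^n\times\mathbb R$ by
$$\Phi(re)=(\psi(r)e,\,h(r)),\qquad r\ge0,\ \|e\|=1.$$
Since $|\psi(r)|\le r$, Lemma 2.10(i) gives
$$\begin{aligned}\|\Phi(re)-\Phi(r'e')\|^2&=(\psi(r)-\psi(r'))^2+(h(r)-h(r'))^2+\psi(r)\psi(r')\|e-e'\|^2\\&\le(r-r')^2+rr'\|e-e'\|^2=\|re-r'e'\|^2.\end{aligned}$$

Let $u$ be a unit vector with $\langle e,u\rangle\le c$. Expanding the squares and using Lemma 2.10(ii), we obtain
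$$\|\Phi(re)-((R-b)u,\sigma)\|^2-\|re-Ru\|^2=\Lambda_{\langle e,u\rangle}(r,g(r),h(r))\le0.$$
By Lemma 2.1 there is a nonexpansive $\Phi_u=(X_u,Y_u):\mathbb R^n\to\mathbb R^n\times\mathbb R$ that agrees with $\Phi$ outside $C_u(c)$ and satisfies
$$\Phi_u(Ru)=((R-b)u,\sigma).$$

Choose unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^2$ with sum zero. On $\mathbb R^n\times\mathbb R^2$ define the nonexpansive mappings
$$T_i^u(x,y)=(X_u(x),\,Y_u(x)\omega_i).$$
At $(Ru,0)$ their residual vectors are $(bu,-\sigma\omega_i)$, of norm $\delta$. So this family is $(R,\delta)$-consistent for both residuals.

Define the reference family in the same way from $\Phi$. It satisfies
$$\operatorname{res}_\infty(x,y)^2\ge\operatorname{res}_2(x,y)^2=g(\|x\|)^2+h(\|x\|)^2+\|y\|^2\ge E(\theta')^2>\varepsilon^2.$$
Lemma 2.7 gives $Q_\nu(d,N)\ge(\theta')^{3-d}-1$. Let $\theta'\downarrow\theta$.

**Step 2.** The algorithm.

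From now on $b,\lambda,m,K$ are those of Lemma 2.9 for $\theta$, and $z$ is the point given by consistency. Put $R_1=R+m\delta$.

The algorithm uses a finite set $\mathcal U$ of unit vectors and a finite set $\mathcal P\subset\Delta$, both specified below. For each $u\in\mathcal U$, it forms the anchors
$$s=\frac{jR}d\,u,\qquad j=0,1,\dots,\lceil3dR_1/R\rceil.$$
For each anchor and each $p\in\mathcal P$, it runs the viscosity iteration
$$x_0=s,\qquad x_{n+1}=\frac bR\,s+\Big(1-\frac bR\Big)\sum_ip_iT_ix_n.\tag{3.1}$$

This is a contraction with ratio $1-b/R$ and fixed point $J_ps$. By (2.2), its initial error is at most $\lambda(\delta+2\|s-z\|)=O(1)$. Hence $O(\log d)$ iterations give a point within $R/d$ of $J_ps$. The algorithm evaluates the residual at each of these final points and returns the best one. Its cost is
$$O(|\mathcal U|\,|\mathcal P|\,Nd\log d).\tag{3.2}$$

**Step 3.** Proof of (ii).

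Let $\mathcal P$ consist of the uniform vector $p$. Put $C_1=4\varepsilon K/(\theta R)$ and $\theta'=\theta-(C_1+2)/d$. We take $d$ so large that $\theta'\ge\theta/2$.

The unit sphere has a $(1/d)$-net with at most $(3d)^d$ points. By Lemma 2.5 and a union bound, $O((\theta')^{-d}d^2\log d)$ independent random caps of angular radius $\arcsin\theta'$ cover the net with positive probability. Fix one such covering and let $\mathcal U$ be its set of centres. This set does not depend on the mappings.

Some ray with direction in $\mathcal U$ passes within $(\theta'+1/d)\|\xi_p\|$ of $\xi_p$. Therefore some anchor satisfies $\|s-\xi_p\|\le(\theta-C_1/d)\rho_p$. By (2.5),
$$\operatorname{res}_2(J_ps)^2\le\varepsilon^2-\frac{C_1\theta R^2}{Kd}=\varepsilon^2-\frac{4\varepsilon R}d.$$
Thus $\operatorname{res}_2(J_ps)\le\varepsilon-2R/d$, and the computed point solves (1.4). Since $(\theta')^{-d}=O(\theta^{-d})$, estimate (3.2) proves (ii).

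**Step 4.** For $\nu=\infty$, one weight vector controls all residuals in mean.

Fix $\theta'\in(0,\theta)$, to be chosen in Step 6. Put
$$c'=\sqrt{1-\theta'^2},\qquad \varepsilon_1=\varepsilon-\frac{(\theta^2-\theta'^2)R^2}{2\varepsilon K}.$$
Lemma 2.9 now applies to every $p\in\Delta$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$, and set
$$s_p=c'^2\xi_p+\frac{\theta'c'\rho_p}{\sqrt d}\,\zeta,\qquad F_i(p)=\mathbb E\|G_iJ_ps_p\|^2.$$
These objects are used only in the analysis. The functions $F_i$ are continuous, by (2.2) and dominated convergence. Moreover,
$$\mathbb E\|s_p-\xi_p\|^2=\theta'^4\|\xi_p\|^2+\theta'^2c'^2\rho_p^2\le\theta'^2\rho_p^2.$$
So (2.5) gives
$$0\le\sum_ip_iF_i(p)\le\varepsilon^2-\frac{(\theta^2-\theta'^2)R^2}K\le\varepsilon_1^2.$$
In particular $\varepsilon_1>0$. By Lemma 2.4, we can fix $p$ such that
$$\mathbb E\|G_iJ_ps_p\|\le\varepsilon_1,\qquad i=1,\dots,N.\tag{3.3}$$

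**Step 5.** A random ray contains a good anchor with probability at least $\frac12(\theta')^de^{-2\sqrt d}$.

Put $\tau=R_1\sqrt{2\log(8N)/d}$. Call $s$ *good* if
$$\|s\|\le3R_1\qquad\text{and}\qquad\operatorname{res}_\infty(J_ps)\le\varepsilon_1+\tau.$$
As $2\theta'c'\le1$, each function $\zeta\mapsto\|G_iJ_ps_p\|$ is $(R_1/\sqrt d)$-Lipschitz. By (3.3) and Lemma 2.2, $s_p$ violates the residual condition with probability at most $1/8$. Since $\mathbb E\|s_p\|^2\le R_1^2$, it violates the norm condition with probability at most $1/9$.

Let $\mu$ be the law of $s_p$. Let $\mu_0$ be the centred Gaussian law with covariance $(c'^2\rho_p^2/d)I$. Comparing the densities and using $\|\xi_p\|\le\rho_p$, we get
$$\log\frac{d\mu}{d\mu_0}(s_p)\le d\log\frac1{\theta'}+V,\qquad V=\frac{c'^2}2\big(d-\|\zeta\|^2\big)+\frac{c'\theta'\sqrt d}{\rho_p}\langle\xi_p,\zeta\rangle.$$
Here $\mathbb EV=0$ and $\operatorname{Var}V\le c'^4d/2+c'^2\theta'^2d\le d$. Hence $\mathbb P(V>2\sqrt d)\le1/4$.

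Since $1/8+1/9+1/4<1/2$, there is a set of good points of $\mu$-measure at least $1/2$ on which $d\mu/d\mu_0\le(\theta')^{-d}e^{2\sqrt d}$. Its $\mu_0$-measure is at least $\frac12(\theta')^de^{-2\sqrt d}$. The direction of a vector with law $\mu_0$ is uniform, so the claim follows.

**Step 6.** Proof of (iii).

Put $\eta=(\log N/d)^{1/3}$ and $k=\lceil\eta^{-2}\rceil$. Let $\mathcal P$ consist of the vectors in $\Delta$ whose entries are multiples of $1/k$. Then $|\mathcal P|\le N^k$. For $\eta\le1$,
$$\tau+\frac{2\lambda\varepsilon}{\sqrt k}+\frac{4R}d=O(\eta).$$
Choose $\theta'=\theta(1-C_2\eta)$, with $C_2\ge1$ so large that
$$\varepsilon_1+\tau+\frac{2\lambda\varepsilon}{\sqrt k}+\frac{4R}d\le\varepsilon.\tag{3.4}$$
The hypothesis $d\ge C\log N$, with $C$ large, ensures that $C_2\eta\le1/2$.

Let $\mathcal U$ consist of $\lceil2(\theta')^{-d}e^{2\sqrt d}\rceil$ independent uniform unit vectors. By Step 5, with probability at least $1-e^{-1}$ one of their rays contains a good point $s$. Some anchor $s'$ is then within $R/d$ of $s$.

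Put $x=J_ps$, so that $\|G_ix\|\le\varepsilon$ for all $i$. The empirical distribution $q$ of $k$ independent indices drawn from $p$ satisfies $\mathbb E\|(G_q-G_p)x\|^2\le\varepsilon^2/k$. By (2.2), some $q\in\mathcal P$ therefore satisfies
$$\|J_qs'-x\|\le\frac Rd+\frac{\lambda\varepsilon}{\sqrt k}.$$
By (3.4), the point computed for $(q,s')$ solves (1.4).

Finally, $(\theta')^{-d}\le\theta^{-d}e^{2C_2\eta d}$. Each of $N^k$, $e^{2\sqrt d}$ and $Nd\log d$ is $e^{O(\eta d)}$. Thus (3.2) proves (iii). □

We next show that the difficulty is already present in convex minimization. For a finite convex function $\varphi$ on $\mathbb R^d$, put
$$T_\varphi=2\operatorname{prox}_{\varphi/2}-I.$$
Then $I-T_\varphi$ is the gradient of the smooth convex function $z\mapsto\min_v\{\varphi(v)+\|v-z\|^2\}$. It is also twice the resolvent residual, with parameter $1/2$, of the inclusion $0\in\partial\varphi(z)$ and of the equilibrium problem with bifunction $\varphi(z')-\varphi(z)$.

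**Theorem 3.3.** *Let $\delta<\varepsilon<\varepsilon_*$, $E(\theta)=\varepsilon$ and $d\ge3$. Consider (1.4) for $\operatorname{res}_\infty$ and for $(R,\delta)$-consistent families $T_i=T_{\varphi_i}$. Allow a query to return $\varphi_i(z)$ and $\operatorname{prox}_{t\varphi_i}z$ for any chosen $t>0$. Suppose that a randomized algorithm with $Q$ such queries always succeeds with probability at least $1/2$.*

(i) *If $N\ge2$, then $Q\ge\theta_0^{2-d}-1$, where*
$$\theta_0=\inf_{0<b<\min\{\delta,R\}}\frac{\varepsilon-\sqrt{\delta^2-b^2}}{\sqrt{b(2R-b)}}\in(0,1).$$

(ii) *There is $N_0=N_0(R,\delta,\varepsilon)$ such that $Q\ge\theta^{2-d}-1$ whenever $N\ge N_0$.*

*Proof.* We work in $\mathbb R^{d-1}\times\mathbb R$. Functions may be repeated, so it suffices to build families with at most $N$ members. We shall use the implication
$$a\in\partial\varphi(v)\ \Longrightarrow\ (I-T_\varphi)(v+a/2)=a.\tag{3.5}$$

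**Step 1.** A pair of functions.

Let $0<b<\min\{\delta,R\}$ and $0<c'<1$. Suppose that
$$0\le g\le2r,\qquad h\ge\sigma,\qquad\Lambda_{c'}(r,g,h)\le0.\tag{3.6}$$
Put $\rho=r-g/2$ and
$$\varphi(x,y)=\max\Big\{g(\|x\|-\rho)+h\big(y+\tfrac h2\big),\ \ bc'(\|x\|-\rho)+\sigma\big(y+\tfrac h2\big)\Big\}.$$
For $\|e\|=1$ and $y\ge0$, the first branch is active at $(\rho e,y-h/2)$. So $(ge,h)$ is a subgradient there, and (3.5) gives $(I-T_\varphi)(re,y)=(ge,h)$.

Pair $\varphi$ with its reflection $\varphi(x,-y)$. The pair has maximum residual at least $\sqrt{g^2+h^2}$ on the cylinder $\|x\|=r$.

**Step 2.** Hiding an approximate solution.

For a unit vector $u$, obtain a convex function $\varphi_u$ from $\varphi$ by two replacements:

- in the first branch, replace $\|x\|$ by $\max\{\langle x,v\rangle:\|v\|\le1,\ \langle v,u\rangle\le c'\}$;
- in the second branch, replace $\|x\|$ by $\max\{\|x\|,\langle x,u\rangle/c'\}$.

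Both replacements equal $\|x\|$ outside $C_u(c')$. Let $e$ be a unit vector outside this cone. Both replacements are at least $\max\{\langle x,e\rangle,0\}$ everywhere. So projection onto the half-plane $\mathbb R_+e\times\mathbb R$ increases neither $\varphi$ nor $\varphi_u$.

For a point of that half-plane, the proximal points of both functions therefore lie in the half-plane, where the functions agree. Thus all permitted answers coincide when $x\notin C_u(c')$.

At $((R-b/2)u,-\sigma/2)$, the second branch of $\varphi_u$ exceeds the first by
$$(b-gc')\Big(R-\frac b2\Big)+(g-bc')\rho-\frac{(h-\sigma)^2}2=-\frac12\Lambda_{c'}(r,g,h)\ge0.$$
Hence $(bu,\sigma)$ is a subgradient there. By (3.5), the residual at $(Ru,0)$ has norm $\delta$. The same holds for the reflected function.

**Step 3.** Proof of (i).

We have $\theta_0\ge(\varepsilon-\delta)/R>0$. Also $\theta_0<1$, because $\max_b(\sigma+D)=\varepsilon_*$.

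Given $\theta'\in(\theta_0,1)$, choose $b$ with $h_0'=\sigma+\theta'D>\varepsilon$. Put $c'=\sqrt{1-\theta'^2}$ and $g_0'=bc'$. By (2.7), the triple $(g_0'/2,g_0',h_0')$ satisfies (3.6). Its function $\varphi$ separates in $x$ and $y$, and
$$(I-T_\varphi)(re,y)=\big(\min\{2r,g_0'\}e,\ h_0'\big)\qquad\text{for all }r,y\ge0.\tag{3.7}$$
So the reference pair has residual greater than $\varepsilon$ everywhere. Apply Lemma 2.7, whose proof covers the richer queries, and let $\theta'\downarrow\theta_0$.

**Step 4.** Proof of (ii).

Let $b$ be a maximizer for $\theta$, and use Lemma 2.10. For each $r\in[0,g_0/2]$ we have $\Lambda_c(r,g(r),h(r))<0$. Increasing $h(r)$ slightly gives a triple $(r,g,h)$ with $g^2+h^2>\varepsilon^2$ that satisfies (3.6) for every $c'\le c$.

Residuals are $2$-Lipschitz. Hence the reference pair of this triple has residual greater than $\varepsilon$ whenever $\|x\|$ lies in an open interval around $r$. This interval is independent of $d$ and $c'$. Choose finitely many such intervals that cover $[0,g_0/2]$.

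For $\theta'\in(\theta,1)$, add the pair of Step 3 with the present $b$. By (3.7), its residual on $\|x\|\ge g_0/2$ is at least $\sqrt{g_0'^2+h_0'^2}$. This exceeds $\varepsilon$, since the expression in (1.5) increases strictly in $\theta$.

We have obtained a reference family, of size $N_0$ independent of $d$ and $\theta'$, whose residual exceeds $\varepsilon$ everywhere. By Step 2, all the modified functions have residual $\delta$ at $(Ru,0)$. Apply Lemma 2.7 and let $\theta'\downarrow\theta$. □

The threshold persists when the algorithm can read the programs that compute the mappings.

**Theorem 3.4.** *Fix rational $R,\delta,\varepsilon$ with $0<\delta<\varepsilon<\varepsilon_*$. There is $\varepsilon'>\varepsilon$ such that every Boolean formula $\chi$ determines two nonexpansive mappings $T_1,T_2$ of $\mathbb R^d$, with $d$ polynomial in the length of $\chi$, having these properties.*

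(a) *At a rational point, each $T_i$ can be evaluated within $2^{-j}$ in time polynomial in $j$ and the lengths of $\chi$ and the point.*

(b) *If $\chi$ is satisfiable, the pair is $(R,\delta)$-consistent for both residuals.*

(c) *If $\chi$ is unsatisfiable, both residuals are at least $\varepsilon'$ everywhere.*

*Consequently, (1.4) is NP-hard for such pairs.*

*Proof.* Put $\ell=\varepsilon_*/(R+\delta)$. Choose a rational $\eta\in(0,1)$ with $\varepsilon'=\varepsilon_*-\ell\eta R>\varepsilon$. Let $\chi$ have $k$ variables, and let $q$ be the least prime exceeding $64k/\eta^6$.

For $a\in\{0,1\}^k$, let $u_a\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of the graph of $a_1X+\dots+a_kX^k$ over $\mathbb F_q$. This is a unit vector. Let $P$ be the projection onto the ball of radius $R$. Define
$$B(x)=\max\big(\{0\}\cup\{\langle Px,u_a\rangle-\eta R:\ a\text{ satisfies }\chi\}\big),$$
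$$T_i(x,y)=\Big(\frac R{R+\delta}\,x,\ (-1)^i\big(\varepsilon'-\ell B(x)\big)\Big),\qquad(x,y)\in\mathbb R^{q^2}\times\mathbb R.$$
These mappings are nonexpansive, because $B$ is $1$-Lipschitz and $R^2/(R+\delta)^2+\ell^2=1$.

If $\chi$ is unsatisfiable, then $B=0$, which gives (c). If $a$ satisfies $\chi$, then $B(Ru_a)=(1-\eta)R$. The residual vectors at $(Ru_a,0)$ are then $\delta\big(Ru_a/(R+\delta),\pm\ell\big)$, which gives (b).

For (a), note that $B(0)=0$, and let $x\ne0$. Only assignments with $\langle x,u_a\rangle>\eta\|x\|$ can contribute to $B(x)$. Put
$$Z=\Big\{v\in\mathbb F_q^2:\ x_v^2\ge\frac{\eta^2\|x\|^2}{4q}\Big\},\qquad\text{so that}\quad|Z|\le\frac{4q}{\eta^2}.$$
The coordinates outside $Z$ contribute at most $\eta\|x\|/2$ to $\langle x,u_a\rangle$. If the graph of $a$ meets $Z$ in $t$ points, the other coordinates contribute at most $\sqrt{t/q}\,\|x\|$. Every contributing assignment therefore has
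$$t>\frac{\eta^2q}4>\sqrt{k|Z|}.$$
Lemma 2.3 lists all such polynomials in polynomial time. Keep those that encode satisfying assignments, and compute the maximum to the required precision. This proves (a).

A polynomial-time solver for (1.4) would decide satisfiability. One runs it for its time bound and computes the residual of its output within $(\varepsilon'-\varepsilon)/3$. □

**Remark 3.5.** The identity in [9, Lemma 2.11] has the following stable form. In (1.3), let all $t_k\in[a,1-a]$ with $a>0$. Suppose that $Wx=x$ and $\operatorname{res}_\infty(z)\le\delta$, and put $r=\|x-z\|$. Then
$$\operatorname{res}_\infty(x)^2\le8Na^{-N-1}\,\delta(r+N\delta).$$
To see this, put $v_k=T_kU_{k-1}x$, $v_0=x$ and $\beta_k=\|U_kx-z\|^2-r^2$. Since $\|U_kx-z\|\le r+k\delta$, we have
$$\beta_k\le t_k\big(\beta_{k-1}+2\delta(r+N\delta)\big)-t_k(1-t_k)\|v_k-x\|^2.$$
As $\beta_0=\beta_N=0$, iteration gives $\|v_k-x\|^2\le2Na^{-N-1}\delta(r+N\delta)$. Finally, $\|x-T_kx\|\le\|v_k-x\|+\|v_{k-1}-x\|$.

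**Remark 3.6.** If $H$ is infinite-dimensional, $N\ge2$ and $\delta<\varepsilon<\varepsilon_*$, no finite number of evaluations suffices for all $(R,\delta)$-consistent families. Indeed, a family on a $d$-dimensional subspace extends to $H$ by composition with the orthogonal projection, and projecting the output does not increase its residual. So Theorem 3.2(i) applies for every $d$.

**Remark 3.7.** For $\operatorname{res}_2$, Theorem 3.2 gives the same exponent for deterministic and randomized algorithms. For $\operatorname{res}_\infty$, the threshold is the same in both models, but we have determined the exponent only for randomized algorithms.
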